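# Which No-Regret Algorithms Balance Load? Gross Substitutes in the Bulletin Board Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study which learning algorithms balance load when each process chooses its own algorithm and observes only a bulletin board of current delays. Kleinberg, Piliouras and Tardos proved that the makespan is within a factor $O(\log n)$ of optimal when all players run the same version of Hedge and delays are almost linear. They asked how far the family of algorithms can be enlarged. We give an exact answer for algorithms that respond to cumulative delays, a class that includes follow the regularized leader and follow the perturbed leader. A family of such algorithms containing Hedge balances every game with pooled machines if and only if each of its members satisfies *gross substitutes*: a worse record for one machine never makes another machine less likely to be chosen.

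The positive half allows arbitrary monotone delays and a different algorithm for every player, and it holds in every round after a polynomial initial period. For $n$ jobs on $n$ identical machines with strictly increasing delays of polynomial growth, it gives the tight bound $O(\log n/\log\log n)$ on the maximum load. In this setting we also prove a dichotomy. If delays are linear, all no-regret algorithms achieve this bound on average. For every nonlinear delay function, there are regularizers for which follow the regularized leader has polynomial maximum load. An arbitrarily small set-up time is enough to raise it to $\Omega(\sqrt n)$.

**Categories and Subject Descriptors:** F.2.0 [Analysis of Algorithms]; J.4 [Social and Behavioral Sciences]

**General Terms:** Algorithms, Economics, Theory

**Keywords:** No-Regret Learning, Load Balancing, Gross Substitutes, Price of Anarchy

## 1. INTRODUCTION

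The price of anarchy measures what a system loses when its participants act selfishly. For average cost, many such bounds hold not only at Nash equilibrium but whenever the participants learn without regret [4, 5, 23]. Guarantees of this kind suit distributed systems, because they do not depend on which algorithm each participant runs.

The makespan behaves differently. With $n$ jobs on $n$ identical linear machines, the worst Nash equilibrium has maximum load $\Theta(\log n/\log\log n)$ [14, 21], while no-regret play can have maximum load $\Theta(\sqrt n)$ [5]. Kleinberg, Piliouras and Tardos [19] therefore studied a specific algorithm in the *bulletin board model*, in which the realized delay of each machine is posted after every round. They showed that Hedge achieves maximum load $O(\log n)$, and they closed by asking how much the family of allowed algorithms can be extended.

Their analysis has two special features. All players run the same algorithm, so all hold the same mixed strategy. Also, a job is $1/n$ units of flow and second derivatives are bounded, so delays are almost linear at the scale of a few jobs. The process can then be compared with a nonatomic game that has a convex potential.

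Neither feature is typical of a shared system. Different processes are written by different people, and the second job on a machine rarely costs exactly as much as the first. Once both features are dropped, the expected delay of a machine depends on how its load is divided among the players, and the potential is lost. We show that the choice of algorithm then matters a great deal, and we identify the property that decides it.

**Our Results and Techniques.**

We consider *rules*, which are Lipschitz maps from cumulative posted delays to mixed strategies that favor the machines with the best record. We require the machines to be *pooled*, which says roughly that load can be moved wherever it is needed. This is automatic in the games of [19].

1. *Gross substitutes is sufficient* (Theorem 3.2). Any mixture of gross substitutes rules equalizes the expected delays, at the lowest level that any record on the board could induce. Delays may be arbitrary monotone functions of the set of jobs present. The theorem covers Hedge, follow the perturbed leader, and follow the regularized leader with any separable regularizer. It yields the tight $O(\log n/\log\log n)$ bound, and near-optimal expected delays on unrelated machines (Corollary 3.3).

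2. *Gross substitutes is necessary* (Theorem 3.4). Given any rule that violates it, one player using that rule among Hedge players can keep the delays from balancing. Many such players can make the delays worse by an arbitrary factor.

3. *Linear delays are the only exception on identical machines* (Theorem 3.5). In the games of [19], all no-regret algorithms achieve $O(\log n/\log\log n)$ on average, so the improvement over $\sqrt n$ there is due to the feedback and not to Hedge. For every nonlinear delay function of degree $d$, follow the regularized leader can have maximum load $\Omega(n^{1/(d+1)})$. The exponent is optimal.

For the first result we treat cumulative delays as prices. Gross substitutes makes the expected update preserve order, so it is nonexpansive in a maximum norm, and this property replaces the potential. For the second we use a single violation of gross substitutes as the source of positive feedback in an oscillator. For the third we let the players vary the *variance* of the loads while keeping their means fixed. With nonlinear delays this gives a small gain on most machines, which pays for overloading one machine at a time.

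**Prior work.**

The closest work after [19] is by Chen and Lu [7]. They analyze mirror descent with player-specific learning rates and bulletin board feedback in nonatomic games. Their results for atomic games use the same convex potential and carry an error term when delays are nonlinear. Hedge with full information is studied in [20]. Our argument for linear delays adapts that of Blum, Even-Dar and Ligett [4] and uses two estimates from [19]. Cianfanelli and Como [9] apply monotone dynamical systems to a different process, the logit dynamics of nonatomic populations. Learning is known to be chaotic in routing games when steps are large [8], and to have arbitrarily complex dynamics in specially built games [1]. Our polynomial lower bound holds for identical machines and arbitrarily small steps.

Several of our ideas come from economics. Gross substitutes is the classical condition for stability of tâtonnement [2, 11], which can cycle without it [24]. Theorem 3.4 is modeled on the maximal domain theorem of Gul and Stacchetti [17] (see also [26]), which concerns existence of equilibria. Our regularizers adapt Rockafellar's construction of a convex function from a cyclically monotone map [22]. The assignment rule in Corollary 3.3(c) and its near-optimality are due to Cohen and Panigrahi [10]; what we add is that bulletin board learning finds it. We also use the Crandall–Tartar argument [13] and the Baillon–Bruck bound [3, 12]. Stochastic versions of that bound appear in [6].

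## 2. PRELIMINARIES

We write $\mathbf 1$ for the all-ones vector, $\mathbf 1_e$ for a coordinate vector, and $\|\cdot\|$ for the Euclidean norm. The *span* $\operatorname{sp}(v)=\max_e v_e-\min_e v_e$ is a norm on vectors modulo multiples of $\mathbf 1$. A *coarse correlated equilibrium* is a distribution over outcomes under which no player gains by committing to a fixed action.

Let $X$ be a sum of independent variables in $[0,1]$ with $\mathbf E X\le\mu$, where $\mu\ge1$. The Chernoff bound gives $\Pr(X\ge u\mu)\le(e/u)^u$ for $u\ge e$. Hence $\mathbf E X^r=O(\mu^r)$ for fixed $r\ge0$. Also, the maximum of $m$ such sums is $O(\mu\log m/\log\log m)$, both in expectation and with probability $1-1/m^2$.

We use the following result of Baillon and Bruck, in the form given in [12].

**Theorem 2.1** ([3, 12]). *Let $S$ be a nonexpansive map from a convex subset $C$ of a normed space to itself. Let $0<\alpha<1$, $x_0\in C$ and $x_{j+1}=(1-\alpha)x_j+\alpha Sx_j$. Then the norm of $Sx_k-x_k$ is at most $\operatorname{diam}(C)/\sqrt{\pi k\alpha(1-\alpha)}$.*

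## 3. SYSTEM ANALYSIS

We define the games in section 3.1 and the algorithms in section 3.2. Section 3.3 states the main theorems, and sections 3.4 to 3.6 prove them. Three technical lemmas are deferred to section 3.7.

### 3.1 The game and the social cost

There are $n$ players, each with one job, and $m\ge2$ machines. Player $i$ has access to a nonempty set $E_i$ of machines. If the set $S$ of players chooses machine $e$, its *load* is $|S|$ and its delay is $c_e(S)\in[0,1]$. We assume only that $c_e$ is nondecreasing under inclusion. The *makespan* is the largest delay.

Given mixed strategies $p=(p_1,\dots,p_n)$, let $F_e(p)$ be the expected delay of $e$ when the players sample independently. It depends only on $p_{1e},\dots,p_{ne}$, and its partial derivatives lie in $[0,1]$.

Equal delays cannot be expected if a bottleneck separates the machines. We call the game *$\gamma$-pooled* if, for every nonempty proper set $A$ of machines,

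$$\max_{e\in A}F_e(p)\ \ge\ \min_{e\notin A}F_e(p)+\gamma \tag{1}$$

whenever all players with access to $A$ put all their probability on $A$. It is *pooled* if this holds for some $\gamma>0$. For example, suppose all players have access to all machines and empty machines have delay zero. Then the game is $\gamma$-pooled with $\gamma=\max_i\min_e c_e(\{i\})/m$.

Two classes with $m=n$ and full access will be important.

* In an *almost linear* game, the class studied in [19], the delay is $c_e(|S|/n)$ for a $C^2$ function with $c_e(0)=0$, $c_e(1)\le1$, $c_e'\ge A_0$ and $0\le c_e''\le B_0$. Here $A_0,B_0$ are positive constants.
* A *delay function of degree $d\ge1$* is a strictly increasing function $c$ on the nonnegative integers with $c(0)=0$ and $c(x+1)-c(x)=O(x^{d-1})$. The game $\mathcal G_n(c)$ has identical machines with delay $c(|S|)/c(n)$.

### 3.2 Learning rules and the bulletin board model

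In round $t$ each player picks a mixed strategy $p_i^t$ based on the past, the players sample independently, and the vector $c^t$ of realized delays is posted. The *regret* of player $i$ over $T$ rounds is

$$\sum_{t<T}\langle p_i^t,c^t\rangle-\min_{e\in E_i}\sum_{t<T}c_e^t .$$

This is what an experts algorithm controls when it is fed the board. We make no claim about regret with respect to counterfactual delays, which the board does not reveal.

A *rule* on a set $E$ of machines is a map $Q$ from $\mathbb R^E$ to distributions on $E$ such that, for some $\beta,D\ge1$ and all $y,y'$,

$$\|Q(y)-Q(y')\|_\infty\le\beta\operatorname{sp}(y-y'),\qquad \langle Q(y),y\rangle\le\min_e y_e+D. \tag{2}$$

Fix a step size $\eta>0$. The *state* in round $t$ is $y^t=\eta\sum_{r<t}c^r$. Player $i$ plays $Q_i(y^t)$, reading only the coordinates in $E_i$. Individual learning rates and priors are part of the rules. The following are standard examples.

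* *Follow the regularized leader* (FTRL) chooses the distribution $p$ minimizing $\langle p,y\rangle+h(p)$, where $h$ is continuous and strongly convex on the simplex. Its regret on every sequence is $O(1/\eta+\eta T)$ [25], which is $O(\sqrt T)$ for $\eta=T^{-1/2}$.
* *Hedge* [16] has $Q_e(y)\propto\pi_e\exp(-ay_e)$, for any rate $a>0$ and positive prior $\pi$. It is FTRL with an entropic regularizer.
* *Follow the perturbed leader* (FTPL) [18] chooses the machine minimizing $y_e+Z_e$. Here $Z$ is a fresh integrable random vector whose pairwise differences have bounded densities.

A rule satisfies *gross substitutes* if $Q_e(y)$ is nondecreasing in $y_f$ for all $f\ne e$.

**Proposition 3.1.** *FTPL satisfies gross substitutes. So does FTRL with a regularizer $\sum_e h_e(p_e)$ whose terms are strongly convex, and in particular so does Hedge.*

*Proof.* For FTPL, raising $y_f$ cannot stop another machine from being the minimizer. For FTRL, the optimality conditions give $p_e=g_e(\nu-y_e)$, where each $g_e$ is nondecreasing and $\nu$ is a Lagrange multiplier. Now raise $y_f$. If $\nu$ does not fall, then no $p_e$ with $e\neq f$ falls. If $\nu$ falls, then no coordinate rises, so none changes. □

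Write $\Phi(y)=F(Q_1(y),\dots,Q_n(y))$ and $L=n\beta$. Then

$$\mathbf E[y^{t+1}-y^t\mid\text{past}]=\eta\,\Phi(y^t),\qquad \|\Phi(y)-\Phi(y')\|_\infty\le L\operatorname{sp}(y-y'). \tag{3}$$

We identify states that differ by a multiple of $\mathbf 1$. The *imbalance* at $y$ is $\operatorname{sp}\Phi(y)$. Our benchmark is

$$\lambda^*=\inf_y\max_e\Phi_e(y),$$

the best that an operator could obtain from these players by showing them any record at all.

### 3.3 Main theorems

**Theorem 3.2.** *Suppose the game is $\gamma$-pooled and every player uses a gross substitutes rule with parameters $\beta,D$. For $0<\delta\le\gamma$ there are $W$ and $\eta_0$, with $W$ and $1/\eta_0$ polynomial in $n,m,\beta,D,1/\delta$, such that for all $\eta\le\eta_0$ and all $t\ge W/\eta$,*

$$\mathbf E\max_e|\Phi_e(y^t)-\lambda^*|\le\delta .$$

**Corollary 3.3.** *Suppose all players have access to all machines and use gross substitutes rules. There is a polynomial $P$ in $n,m,\beta,D$ such that, for $\eta\le1/P$ and each $t\ge P/\eta$, the bounds in (a) and (b) hold with probability at least $1-1/m$.*

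*(a) In $\mathcal G_n(c)$, for any fixed delay function $c$ of finite degree, the maximum load is $O(\log n/\log\log n)$.*

*(b) Let the jobs have weights $w_i>0$ with maximum $1$. Suppose $a(w(S)/n)^d\le c_e(S)\le b(w(S)/n)^d$ for constants $a,b>0$ and $d\ge1$. Then the largest weight on a machine is within a factor $O(\log m/\log\log m)$ of optimal.*

*(c) On unrelated machines, where $c_e(S)=\sum_{i\in S}w_{ie}$ with $w_{ie}>0$, let player $i$ use Hedge with rate $1$ and prior proportional to $w_{ie}^{-\alpha}$, where $\alpha\ge1$. Then $\lambda^*$ is at most $m^{1/\alpha}$ times the optimal makespan.*

Part (b) includes the almost linear games. Part (a) is tight, since players who share a rule throw $n$ independent, identically distributed balls into $n$ bins.

**Theorem 3.4.** *Let $\mathcal F$ be a family of rules that contains all Hedge rules and is closed under renaming machines. With $\eta=T^{-1/2}$ and $T\to\infty$, the following are equivalent.*

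*(a) Every rule in $\mathcal F$ satisfies gross substitutes.*

*(b) In every pooled game whose players use rules from $\mathcal F$, we have $\mathbf E\operatorname{sp}\Phi(y^T)\to0$.*

*(c) There is a constant $C$ such that in every such game $\limsup\mathbf E\max_e\Phi_e(y^T)\le C\lambda^*$.*

**Theorem 3.5.** *(a) In an almost linear game, let the players use arbitrary algorithms with regret at most $T/n^2$. Then the expected maximum load, averaged over the $T$ rounds, is $O(\log n/\log\log n)$. This includes $\mathcal G_n(c)$ for linear $c$.*

*(b) Let $c$ be a nonlinear delay function of degree $d$. For every large $n$ divisible by $8$ there are FTRL rules for the players of $\mathcal G_n(c)$ with the following property. For all sufficiently small $\eta$, the expected maximum load is $\Omega(n^{1/(d+1)})$ in every round $t$ with $1/\eta\le t\le\exp(\eta^{-1/4})$.*

*(c) If $c(x)=\Theta(x^d)$, then arbitrary algorithms with regret at most $T/c(n)$ have average expected maximum load $O(n^{1/(d+1)})$ in $\mathcal G_n(c)$. The same bound holds for every coarse correlated equilibrium.*

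For example, let $c(x)=x+0.01$ for $x\ge1$, so that a busy machine pays a small set-up time. Any mixture of separable regularizers gives maximum load $O(\log n/\log\log n)$. General regularizers can give $\Theta(\sqrt n)$, which is as bad as any coarse correlated equilibrium.

### 3.4 Gross substitutes is sufficient

Assume the hypotheses of Theorem 3.2. Since $F_e$ is monotone, gross substitutes gives

$$y\le y'\ \text{ and }\ y_e=y'_e\quad\Longrightarrow\quad\Phi_e(y)\le\Phi_e(y'). \tag{4}$$

Let $\Psi_h(y)=y+h\Phi(y)$, and write $\Psi=\Psi_\eta$ for the expected update.

**Lemma 3.6.** *For $0\le h\le1/L$, the map $\Psi_h$ is nonexpansive in the span norm.*

*Proof.* Let $y\le y'$, fix $e$, and put $s=y'_e-y_e$. By (4) and (3),

$$\Phi_e(y')\ge\Phi_e(y+s\mathbf 1_e)\ge\Phi_e(y)-Ls.$$

So $\Psi_h$ preserves order. It also commutes with adding multiples of $\mathbf 1$. Hence $a\mathbf 1\le y'-y\le b\mathbf 1$ implies $a\mathbf 1\le\Psi_hy'-\Psi_hy\le b\mathbf 1$. □

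Set $R=4mnD/\gamma$.

**Lemma 3.7.** *If $\operatorname{sp}(y)>R$ then $\operatorname{sp}\Phi(y)\ge\gamma/2$. There is a state $y^*$ with $\operatorname{sp}(y^*)\le R$ and $\Phi(y^*)=\lambda^*\mathbf 1$. Every state satisfies $\min_e\Phi_e(y)\le\lambda^*\le\max_e\Phi_e(y)$.*

*Proof.* If $\operatorname{sp}(y)>R$, the sorted coordinates of $y$ have a gap larger than $4nD/\gamma$. Let $A$ be the set of machines below the gap. By (2), a player with access to $A$ puts probability at most $\gamma/4n$ outside $A$. Moving all this probability into $A$ changes each $F_e$ by at most $\gamma/4$. So (1) gives

$$\max_{e\in A}\Phi_e(y)\ge\min_{e\notin A}\Phi_e(y)+\gamma/2, \tag{5}$$

which proves the first claim.

For $\tau>0$, Brouwer's theorem gives $z\in[0,\tau]^m$ with $z=\tau\Phi(z)$. The vectors $z$ and $\Phi(z)$ are ordered in the same way, so (5) cannot hold at $z$. Thus $\operatorname{sp}(z)\le R$ and $\operatorname{sp}\Phi(z)\le R/\tau$. A limit point modulo $\mathbf 1$, as $\tau\to\infty$, is a state $y^*$ with $\Phi(y^*)=\lambda\mathbf 1$ for some $\lambda$.

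Given any $y$, (4) shows that $\Phi_e(y)\ge\lambda$ where $y-y^*$ is smallest, and that $\Phi_e(y)\le\lambda$ where it is largest. This gives $\lambda=\lambda^*$ and the last claim. □

Put $\operatorname{dist}(y)=\operatorname{sp}(y-y^*)$, and choose

$$W=\frac{400LR^2}{\delta^2},\qquad k=\lceil W/\eta\rceil,\qquad \nu=\frac{\delta}{4L},\qquad \eta_0=\frac{\nu^2}{200\,W^3L^2\log(2m+1)}.$$

Nonexpansiveness alone would allow noise to accumulate. The next lemma supplies a drift toward $y^*$ from far away.

**Lemma 3.8.** *For every state $y$,*

$$\operatorname{sp}\Phi(\Psi^ky)\le\frac{\delta\operatorname{dist}(y)}{10R},\qquad \operatorname{dist}(\Psi^ky)\le\max\{\operatorname{dist}(y)-2R,\ 2R\}.$$

*Proof.* The map $S=\Psi_{1/L}$ is nonexpansive and fixes $y^*$ modulo $\mathbf 1$. It therefore preserves the ball of radius $\operatorname{dist}(y)$ around $y^*$. We have $\Psi=(1-\alpha)I+\alpha S$ with $\alpha=\eta L\le1/2$. Theorem 2.1 gives $\operatorname{sp}\Phi(\Psi^ky)\le2\operatorname{dist}(y)\sqrt{L/(k\eta)}$, which implies the first bound.

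If $\operatorname{dist}(y)\le4R$, the imbalance at $\Psi^ky$ is less than $\gamma/2$. Lemma 3.7 then gives $\operatorname{sp}(\Psi^ky)\le R$, so $\operatorname{dist}(\Psi^ky)\le2R$. Otherwise, let $y'$ be the point on the segment from $y^*$ to $y$ with $\operatorname{dist}(y')=4R$. Then

$$\operatorname{dist}(\Psi^ky)\le\operatorname{sp}(y-y')+\operatorname{dist}(\Psi^ky')\le(\operatorname{dist}(y)-4R)+2R.\qquad\square$$

**Proof of Theorem 3.2.** Let $N_t=\max_{j\le k}\operatorname{sp}(y^{t+j}-\Psi^jy^t)$. By Lemma 3.13 below, $\mathbf E[\exp(N_t/\nu)\mid y^t]\le e$. In particular $\mathbf EN_t\le\nu$, and $\mathbf E[\exp(N_t/R)\mid y^t]\le e$.

Let $V_t=\exp(\operatorname{dist}(y^t)/R)$. For $t<k$ we have $\operatorname{dist}(y^t)\le R+N_0$, so $\mathbf EV_t\le e^2$. Lemma 3.8 gives

$$\mathbf EV_{t+k}\le e\,(e^{-2}\,\mathbf EV_t+e^2).$$

By induction $\mathbf EV_t\le e^4$, and hence $\mathbf E\operatorname{dist}(y^t)\le4R$ for all $t$. For $t\ge k$, Lemma 3.8 and (3) now give

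$$\mathbf E\operatorname{sp}\Phi(y^t)\le\frac{\delta\,\mathbf E\operatorname{dist}(y^{t-k})}{10R}+2L\,\mathbf EN_{t-k}\le\frac{2\delta}5+\frac\delta2 .$$

The last claim of Lemma 3.7 finishes the proof. □

**Proof of Corollary 3.3.** The games in (a) and (b) are $\gamma$-pooled with $1/\gamma$ polynomial. By Theorem 3.2 and Markov's inequality, the imbalance is below any chosen inverse polynomial with probability $1-1/2m$. It remains to bound the mean loads on this event and apply the Chernoff bound.

(a) Measure delays before the division by $c(n)$. Some machine has mean load at most $1$, so its load reaches $x$ with probability at most $1/x!$. Its expected delay is at most

$$\mu=\sum_{x\ge1}\frac{c(x)-c(x-1)}{x!}<\sup c .$$

Fix $x_0$ with $c(x_0)>\mu$. If the imbalance is at most $(c(x_0)-\mu)/2$, then on every machine the probability of load at least $x_0$ is bounded away from $1$. By Chebyshev's inequality, all mean loads are $O(1)$.

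(b) The optimal maximum weight is at least $\kappa=\max\{1,\sum_iw_i/m\}$. Some machine has mean weight at most $\kappa$, and hence expected delay $O((\kappa/n)^d)$. If the imbalance is at most $n^{-d}$, the same is true of the expected delay of every machine. By Jensen's inequality, all mean weights are $O(\kappa)$.

(c) Let $z_e=\exp(y^*_e/\alpha)$. At $y^*$ we have $p_{ie}\propto(w_{ie}z_e)^{-\alpha}$. Jensen's inequality gives

$$\sum_ep_{ie}w_{ie}z_e\le\Big(\frac m{\sum_e(w_{ie}z_e)^{-\alpha}}\Big)^{1/\alpha}\le m^{1/\alpha}\min_ew_{ie}z_e .$$

Summing over $i$ and comparing with an optimal schedule gives $\lambda^*\sum_ez_e\le m^{1/\alpha}\,\mathrm{OPT}\sum_ez_e$. □

### 3.5 Gross substitutes is necessary

Our lower bounds use the differential equation $\dot y=\Phi(y)$. Call a set $\mathcal K$ of states a *trap* if every solution starting in $\mathcal K$ stays there and, from time $1$ on, keeps a fixed positive distance from the complement of $\mathcal K$. The trap is *reached* if the solution starting at $0$ enters it. Lemma 3.14 shows that the random process then stays near $\mathcal K$ for $\exp(\eta^{-1/4})$ rounds.

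Let $Q$ be a rule on $\{1,\dots,\ell\}$ that violates gross substitutes. After renaming, $Q_1$ decreases somewhere as $y_2$ increases. Since $Q$ is Lipschitz, there is a point $y^\circ$ at which $q(s)=Q_1(y^\circ+s\mathbf 1_2)$ has a derivative $q'(0)=-b<0$. Let $q_0=q(0)$.

We build two games on machines $0,1,\dots,\ell$. For $2\le g\le\ell$ put

$$s_g=(y_g-y_1)-(y_g^\circ-y_1^\circ).$$

Then $Q(y)$ depends only on $s_2,\dots,s_\ell$.

Both games use the following gadget. To make machine $g$ *follow at rate $a$*, add a Hedge player with access to $\{1,g\}$ who chooses $g$ with probability $(1-\tanh(as_g))/2$. The delay of $g$ is $1$ if she is there and $0$ otherwise. She has no effect on machine $1$. Then $\dot s_g=(1-\tanh(as_g))/2-\Phi_1$, and we have two facts.

* **(F1)** If $\tanh(a\varepsilon)\ge1/2$ and $|\Phi_1-1/2|\le3/16$, then $|s_g|$ decreases at rate at least $1/16$ whenever $|s_g|\ge\varepsilon$.
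* **(F2)** If the delay of machine $1$ always lies in $[\gamma,1-\gamma]$, then (1) holds for every $A$ that separates $1$ from $g$. Indeed, $F_g=1$ when $g\in A$, and $F_g=0$ when $1\in A$.

**Lemma 3.9.** *There is a pooled game, with one player using $Q$ and all others using Hedge, that reaches a trap on which the imbalance is bounded away from zero.*

*Proof.* We build an oscillator of activator–inhibitor type [15]. Machine $0$ has constant delay $1/2$. Machine $2$ follows at rate $b/32$, and machines $3,\dots,\ell$ follow at a large rate $a$.

Let $u=y_1-y_0+U$ for a large constant $U$. One more Hedge player has access to $\{0,1\}$ and chooses $1$ with probability $(1-\tanh(bu/8))/2$. The delay of machine $1$ is $3/8-q_0/16$, plus $1/4$ if this player is there, plus $1/16$ if the $Q$-player is there.

This delay lies in $[5/16,11/16]$, so (F2) handles all sets except $A=\{1,\dots,\ell\}$ and $A=\{0\}$. For these we have $F_1\ge9/16$ and $F_1\le7/16$ respectively. The game is therefore $\frac1{16}$-pooled.

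The differential equation gives

$$\dot u=\frac{Q_1(y)-q_0}{16}-\frac{\tanh(bu/8)}8,\qquad \dot s_2=-\frac{\tanh(bs_2/32)}2-\dot u .$$

When $s_3=\dots=s_\ell=0$ this becomes, up to errors $o(|u|+|s_2|)$,

$$\dot u=\tfrac b{64}(-u-4s_2),\qquad\dot s_2=\tfrac b{64}(u+3s_2).$$

For this linear system, the positive definite form $V=u^2+3us_2+3s_2^2$ has the positive definite derivative $\frac b{64}(u^2+4us_2+6s_2^2)$. So for small $r>0$, the true derivative $\dot V$ is positive on the annulus $r\le V\le2r$. By continuity there is $\varepsilon>0$ such that $\dot V$ is bounded below there by a positive constant whenever $|s_g|\le2\varepsilon$ for all $g\ge3$.

Choose $a$ as in (F1). Then

$$\mathcal K=\{V\ge r,\ \ |s_g|\le2\varepsilon\text{ for all }g\ge3\}$$

is a trap. Starting from $0$, the conditions on the $s_g$ hold after a time independent of $U$. Since $u$ starts at $U$ and $|\dot u|\le1$, the trap is reached if $U$ is large.

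Finally, suppose the imbalance tends to zero along a sequence of states. Then every $\Phi_e$ tends to $1/2$. So every $s_g$ tends to $0$, and then $u$ does too. This is impossible in $\mathcal K$. □

**Lemma 3.10.** *For every $\delta\in(0,1/4)$ there is a pooled game, whose players use $Q$ or Hedge, that has $\lambda^*\le2\delta$ and reaches a trap on which $\Phi_1\ge5/16$.*

*Proof.* Put $s_0=y_0-y_1+U$. Choose a state $y^-$ with $s_0=1$, with $s_2>0$ small, and with $s_3,\dots,s_\ell>0$ much smaller. Then $Q_1(y^-)<q_0$. Fix $q^*$ strictly between these values. Fix $\varepsilon>0$ such that $Q_1\ge(q^*+q_0)/2$ on

$$\mathcal K=\{|s_g|\le2\varepsilon\text{ for all }g\ge2\}.$$

Let machines $0,2,\dots,\ell$ follow at rate $a$, and let $N$ players use $Q$. One more Hedge player has access to $\{0,1\}$ and chooses $1$ with probability $(1+\tanh(a(s_0-2)))/2$. Machine $1$ has delay $1/2$ if this player is there, or if at least $q^*N$ of the $Q$-players are. Otherwise it has delay $\delta$. By (F2) the game is $\delta$-pooled.

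Take $a$ and $N$ large. By the law of large numbers, all expected delays at $y^-$ are at most $2\delta$. Likewise $\Phi_1\in[5/16,1/2]$, both on $\mathcal K$ and wherever $s_0\ge3$. By (F1), $\mathcal K$ is a trap. Since $s_0$ starts at $U$ and $|\dot s_0|\le1$, a large $U$ keeps $s_0\ge3$ until (F1) has brought the state into $\mathcal K$. □

**Proof of Theorem 3.4.** By Theorem 3.2, (a) implies (b), and (a) implies (c) with $C=1$. Suppose (a) fails. For small $\eta$, round $T=\eta^{-2}$ lies in the range covered by Lemma 3.14. Lemma 3.9 then refutes (b), and Lemma 3.10 with small $\delta$ refutes (c). □

### 3.6 Linear and nonlinear delays

We begin with the two upper bounds, which use nothing but the regret inequality.

**Proof of Theorem 3.5(a) and (c).** (a) Let $q$ be the distribution that makes all $c_e(q_e)$ equal. It satisfies $q_e\le(B_0+1)/(A_0n)$ [19, Lemma 3.10]. Let $\bar p=\frac1n\sum_ip_i$. The flow on $e$ has variance at most $\bar p_e/n$, so Taylor's theorem gives $0\le F_e(p)-c_e(\bar p_e)\le B_0\bar p_e/2n$. Therefore

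$$\langle\bar p-q,F(p)\rangle\ge\sum_e(\bar p_e-q_e)\big(c_e(\bar p_e)-c_e(q_e)\big)-\frac{B_0\|q\|_\infty}{2n}\ge A_0\|\bar p-q\|^2-O(n^{-2}).$$

By the regret bounds, the left side has average expectation at most $n^{-2}$. So the largest mean load $n\|\bar p\|_\infty$ has average expectation $O(1)$, and the Chernoff bound applies.

(c) Measure delays before the division by $c(n)$. Let $X_e$ be the load of $e$, and $x_e$ its mean given the past. Summing the players' regrets against the uniform distribution shows that $\sum_e(x_e-1)F_e$ has average expectation at most $n$. Each term is at least $\Omega(x_e^{d+1})-O(1)$. So $\sum_ex_e^{d+1}$, and with it $\sum_eX_e^{d+1}$, has average expectation $O(n)$.

In a coarse correlated equilibrium, deviations to a uniformly random machine give $\mathbf E\sum_eX_ec(X_e)\le\mathbf E\sum_ec(X_e+1)$. Again $\mathbf E\sum_eX_e^{d+1}=O(n)$. In both cases Jensen's inequality completes the proof. □

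For part (b) we first describe a bad periodic behavior and then find regularizers that produce it. A *script* for $\mathcal G_n(c)$ is a smooth curve $(Y(\theta),p_1(\theta),\dots,p_n(\theta))$, indexed by a circle, in which the $p_i(\theta)$ are distributions of full support and the following conditions hold.

* **(S1)** $F(p(\theta))-Y'(\theta)$ is a multiple of $\mathbf 1$.
* **(S2)** There are distributions $p_i^\circ$ and $\kappa>0$ such that, for all $i,\theta,\phi$,
$$\langle p_i(\theta)-p_i^\circ,\ Y(\phi)-Y(\theta)\rangle\ge\kappa|\theta-\phi|^2,$$
where $|\theta-\phi|$ denotes distance on the circle.

**Lemma 3.11.** *For every script and every small $\rho>0$, there are FTRL rules $Q_i$ and a trap containing $0$ with the following property. For each state $y$ in the trap there is $\phi$ such that $\|Q_i(y)-p_i(\phi)\|\le2\rho$ for all $i$.*

*Proof.* Project $Y$ and all states onto $\mathbf 1^\perp$, and translate $Y$ so that $Y(0)=0$.

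*The regularizers.* We give player $i$ a menu of strategies with penalties. There is an item $(\theta,v)$ for every $\theta$ and every $v$ orthogonal to $\mathbf 1$ and $Y'(\theta)$ with $\|v\|\le1$. Its strategy is $p_i(\theta)-\rho v$, which is a distribution for small $\rho$. Its penalty is $-\langle p_i(\theta)-p_i^\circ-\rho v,Y(\theta)\rangle$.

Define the *cost* of an item at $z$ as its penalty plus the inner product of its strategy with $z$. The cost of $(\theta,v)$ is then

$$\langle p_i^\circ,z\rangle+\langle p_i(\theta)-p_i^\circ-\rho v,\ z-Y(\theta)\rangle. \tag{6}$$

Add the pure strategies to the menu, with penalties so large that they are never cheapest within distance $1$ of the curve $Y$.

Let $h_i(p)$ be the least average penalty of a mixture of items with mean $p$. The menu is compact, so $h_i$ is a finite closed convex function on the simplex, and hence continuous. For a small $r>0$, let $Q_i$ be FTRL with regularizer $h_i(p)+r^2\|p\|^2/2$. By first-order optimality, $P=Q_i(y)$ minimizes $\langle p,z\rangle+h_i(p)$ for $z=y+r^2P$. Thus $P$ is a mixture of items that are cheapest at $z$.

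*The cheapest items.* Let $y$ be within distance $3r$ of the curve, and let $Y(\phi)$ be a nearest point. Put $w=y-Y(\phi)$ and $u=w/\|w\|$, with $u=0$ if $w=0$. Since $w\perp Y'(\phi)$, the pair $(\phi,u)$ is an item.

Let $(\theta,v)$ be cheapest at $z$, and put $s=|\theta-\phi|$. Since $v\perp Y'(\theta)$, we have $|\langle v,Y(\phi)-Y(\theta)\rangle|=O(s^2)$. For small $\rho$, (S2) therefore gives

$$\langle p_i(\theta)-p_i^\circ-\rho v,\ Y(\phi)-Y(\theta)\rangle\ge\kappa s^2/2 .$$

Compare the costs (6) of the two items, using $z-Y(\phi)=w+r^2P$. This yields

$$\kappa s^2/2+\rho\|w\|(1-\langle u,v\rangle)\ \le\ \langle p_i(\phi)-p_i(\theta),\,w+r^2P\rangle+2\rho r^2=O(rs+r^2).$$

Here and below the constants do not depend on $r$. Both terms on the left are nonnegative, so $s=O(r)$. Hence $\|Q_i(y)-p_i(\phi)\|\le\rho+O(r)$. If also $\|w\|\ge r$, then $\|u-v\|^2\le2(1-\langle u,v\rangle)=O(r)$, and so

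$$Q_i(y)=p_i(\phi)-\rho u+O(\sqrt r).$$

*The trap.* Since $c$ is strictly increasing, all derivatives $\partial F_e/\partial p_{ie}$ are at least some $a>0$. Subtracting $\rho u$ from every strategy therefore changes $F_e$ by $-\rho a_eu_e$ for some $a_e\ge a$. By (S1), $\langle u,F(p(\phi))\rangle=0$. So for $r\le\|w\|\le3r$,

$$\langle u,\Phi(y)\rangle\le-\rho a+O(\sqrt r).$$

The left side bounds the upper right derivative of the distance to the curve. For small $r$, the states within distance $2r$ of the curve form the required trap. □

**Lemma 3.12.** *Let $c$ be a nonlinear delay function of degree $d$, and let $n=8J$ be large. Then $\mathcal G_n(c)$ has a script in which, for every $\theta$, some machine has mean load $\Omega(n^{1/(d+1)})$.*

*Proof.* We measure delays before the division by $c(n)$, which only rescales $Y$.

*Step 1: changing delays without changing mean loads.* Group the machines into $4J$ pairs, and give each pair two *home players*. Fix $\sigma\in(0,1)$ and put $\omega=(1-\sigma)/2$. Each pair $b$ has parameters $\xi_b>-\sigma$ and $\zeta_b\in(0,\omega)$, with $\sum_b\xi_b=0$.

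Every player puts probability $\pi_b=(\sigma+\xi_b)/n$ on each machine of each pair $b$. In addition, one home player of $b$ puts $\omega+\zeta_b$ and $\omega-\zeta_b$ on the two machines of $b$, and the other does the reverse. These are distributions of full support, and each machine of $b$ has mean load $1+\xi_b$.

Let $X\sim\operatorname{Bin}(n-2,\pi_b)$, and let $\Delta$ denote the forward difference. Each machine of $b$ has expected delay

$$\mathbf Ec(X)+2(\pi_b+\omega)\,\mathbf E\Delta c(X)+\big((\pi_b+\omega)^2-\zeta_b^2\big)\,\mathbf E\Delta^2c(X)=f(\xi_b)+\Big(\frac{\omega^2}2-\zeta_b^2\Big)g(\xi_b).$$

Here $g(\xi_b)=\mathbf E\Delta^2c(X)$, and $f$ is the expected delay when $\zeta_b^2=\omega^2/2$. Each of the $n$ probabilities has derivative $1/n$ in $\xi_b$. The growth bound on $c$ and the moment bound of section 2 therefore give

$$0\le f'(\xi)=O\big((2+\xi)^{d-1}\big). \tag{7}$$

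As $n\to\infty$, $g(\xi)$ converges uniformly for bounded $\xi$ to $G(\sigma+\xi)$, where $G(x)=e^{-x}\sum_j\Delta^2c(j)x^j/j!$. Since $c$ is nonlinear, $G$ is a nonzero analytic function. Choose $\sigma$ with $G(\sigma)\ne0$. Then there is a constant $\iota\in(0,\sigma)$ with the following property for large $n$.

> (∗) If $|\xi_b|\le\iota$, any expected delay within $\iota$ of $f(\xi_b)$ is attained by some $\zeta_b\in(0,\omega)$, which depends smoothly on $\xi_b$ and the target.

*Step 2: the overloaded pairs.* Let $\theta\in\mathbb R/J\mathbb Z$. For a small constant $\varepsilon$, put $K=(\varepsilon^3J)^{1/(d+1)}$. Implicit constants below do not depend on $\varepsilon$ or $n$, and $n$ is large given $\varepsilon$.

Fix a smooth function $\psi\ge0$, supported in $[-1,1]$, whose integer translates sum to $1$. Take a set $H$ of $J$ pairs, indexed by $j\in\mathbb Z/J\mathbb Z$, and set

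$$\xi_j(\theta)=K\big(\psi(\theta-j)-1/J\big),\qquad\zeta_j^2=\omega^2/2,$$

reading $\theta-j$ modulo $J$. Then $\sum_j\xi_j=0$ and $\sum_j|\xi_j|\le2K$. For every $\theta$, some $j$ has $\psi(\theta-j)\ge1/2$, and its machines have mean load at least $K/2$.

By (7), the integral of $|f(\xi_j)-f(0)|$ over a period is $O(K^d)$. So the average $\bar f$ of $f(\xi_j)$, which is the same for all $j$, equals $f(0)+o(1)$. Define the periodic function $Y_j$ by

$$Y_j'=f(\xi_j)-\bar f,\qquad Y_j(0)=0.$$

Then $|Y_j|$, $|Y_j'|$ and $|Y_j''|$ are all $O(K^d)$.

*Step 3: the pairs that pay for the overload.* Index the set $B$ of the other $3J$ pairs by $(l,r)$, with $1\le l\le J$ and $r\in\{0,1,2\}$. Let

$$z_{l,r}(\theta)=\cos\big(2\pi(l\theta/J+r/3)\big).$$

The coordinates of $z$ sum to zero, and they and their first two derivatives are $O(1)$. Also $\|z\|$ is constant and $\|z'\|^2\ge J$. Set

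$$Y_B=\varepsilon z,\qquad\xi_B=-\varepsilon z-\chi z',\qquad\text{where }\ \chi=\frac{\langle\xi_H,Y_H'\rangle}{\varepsilon\|z'\|^2}.$$

Then $|\chi|=O(K^{d+1}/(\varepsilon J))=O(\varepsilon^2)$. The coordinates of $\xi_B$ are $O(\varepsilon)$ and sum to zero.

For $b\in B$, the target $\bar f+Y_b'$ is within $O(\varepsilon)+o(1)$ of $f(\xi_b)$. By (∗) we can choose $\zeta_b(\theta)$ to attain it. Give both machines of each pair $b$ the coordinate $Y_b$. Every machine now has expected delay $\bar f+Y_b'$, which is (S1).

*Step 4: verifying (S2).* Let $p_i^\circ$ be the strategy of player $i$ at $\xi=\zeta=0$. The two machines of a pair have the same coordinate of $Y$, so the terms in $\zeta$ cancel. For every player, the left side of (S2) equals $2/n$ times

$$\sum_b\xi_b(\theta)\big(Y_b(\phi)-Y_b(\theta)\big)=\frac{\varepsilon^2}2\|z(\phi)-z(\theta)\|^2+\Gamma(\phi),$$

where

$$\Gamma(\phi)=\langle\xi_H(\theta),Y_H(\phi)-Y_H(\theta)\rangle-\varepsilon\chi(\theta)\langle z'(\theta),z(\phi)-z(\theta)\rangle .$$

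We have $\Gamma(\theta)=0$, and the choice of $\chi$ gives $\Gamma'(\theta)=0$. Both $|\Gamma|$ and $|\Gamma''|$ are $O(K^{d+1}+\varepsilon^3J)=O(\varepsilon^3J)$. With $s=|\theta-\phi|$, it follows that

$$|\Gamma(\phi)|=O(\varepsilon^3J\min\{1,s^2\}).$$

On the other hand, Lemma 3.15 gives

$$\|z(\phi)-z(\theta)\|^2=3\sum_{l=1}^J\big(1-\cos(2\pi ls/J)\big)=\Omega(J\min\{1,s^2\}).$$

For small $\varepsilon$ the term of order $\varepsilon^2$ dominates. Since $s\le J$, (S2) holds for some $\kappa>0$. □

**Proof of Theorem 3.5(b).** Apply Lemma 3.11 to the script of Lemma 3.12, with $\rho\le1/2n$. On the trap, each mean load is within $1$ of its scripted value, so some machine has mean load at least $K/2-1$. Lemma 3.14 with $\tau=0$ transfers this to the random process. □

### 3.7 Technical lemmas

For a starting round $t$, let $M_j=\eta\sum_{r=t}^{t+j-1}(c^r-\Phi(y^r))$. Each coordinate is a martingale whose increments lie in predictable intervals of length $\eta$. For any $k$, and conditionally on the past, the maximal Azuma–Hoeffding inequality gives

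$$\Pr\Big(\max_{j\le k}\|M_j\|_\infty>x\Big)\le2m\exp\Big(-\frac{2x^2}{k\eta^2}\Big). \tag{8}$$

**Lemma 3.13.** *In the setting of section 3.4, $\mathbf E[\exp(N_t/\nu)\mid y^t]\le e$.*

*Proof.* The sequence $z_j=y^{t+j}-M_j$ satisfies

$$z_{j+1}=\Psi z_j+\eta\big(\Phi(z_j+M_j)-\Phi(z_j)\big).$$

The last term has span at most $2\eta L\operatorname{sp}(M_j)$, and $\Psi$ is nonexpansive. Using $k\eta\le2W$, we get

$$N_t\le(1+2k\eta L)\max_{j\le k}\operatorname{sp}(M_j)\le10WL\max_{j\le k}\|M_j\|_\infty .$$

By (8), $\Pr(N_t>x)\le2m\exp(-x^2/v)$ with $v=100W^3L^2\eta$. Integrating gives $\mathbf E\exp(N_t^2/2v)\le2m+1$.

Let $\Lambda=\log(2m+1)$. The choice of $\eta_0$ gives $\Lambda v\le\nu^2/2$, so

$$\frac{N_t}\nu\le\frac{N_t^2}{4\Lambda v}+\frac{\Lambda v}{\nu^2}\le\frac1{2\Lambda}\cdot\frac{N_t^2}{2v}+\frac12 .$$

By Jensen's inequality, $\mathbf E\exp(N_t/\nu)\le(2m+1)^{1/(2\Lambda)}e^{1/2}=e$. □

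**Lemma 3.14.** *Fix a game and rules. Suppose the solution of $\dot y=\Phi(y)$ starting at $0$ lies in a trap $\mathcal K$ at time $\tau$. Then, with probability tending to $1$ as $\eta\to0$, the state $y^t$ is within $O(\eta^{1/3})$ of $\mathcal K$ for all $t$ with $(\tau+1)/\eta\le t\le\exp(\eta^{-1/4})$.*

*Proof.* Apply (8) with $k=\lfloor(\tau+2)/\eta\rfloor$ and $x=\eta^{1/3}$. The failure probability is $\exp(-\Omega(\eta^{-1/3}))$, so a union bound covers all starting rounds up to $\exp(\eta^{-1/4})$.

On the resulting event, Gronwall's inequality shows that for $j\le k$ the state $y^{t+j}$ is within $O(\eta^{1/3})$ of the solution started at $y^t$ and run for time $j\eta$. For small $\eta$, the process therefore lies in $\mathcal K$ in round $\lceil(\tau+1)/\eta\rceil$. By induction it lies in $\mathcal K$ every $\lceil1/\eta\rceil$ rounds after that. In between, it stays within $O(\eta^{1/3})$ of a solution in $\mathcal K$. □

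**Lemma 3.15.** *For $J\ge2$ and $0\le s\le J/2$, we have $\sum_{l=1}^J(1-\cos(2\pi ls/J))=\Omega(J\min\{1,s^2\})$.*

*Proof.* If $s\le1$, keep the terms with $l\le J/2$ and use $1-\cos x\ge2x^2/\pi^2$ on $[0,\pi]$. If $s\ge1$, summing a geometric series gives

$$\Big|\sum_l\cos(2\pi ls/J)\Big|\le\frac1{\sin(\pi s/J)}\le\frac J{2s}\le\frac J2.\qquad\square$$

## 4. SUMMARY

With linear delays, the bulletin board makes the choice among no-regret algorithms irrelevant to the order of the makespan guarantee. With any nonlinearity, that choice separates logarithmic from polynomial load, even within follow the regularized leader. Among rules based on cumulative delays, gross substitutes defines the unique largest family that contains Hedge and balances every pooled game. Each process can check this condition on its own algorithm, without knowing the game or the algorithms of the others.

Our characterization does not cover algorithms that depend on more than cumulative delays, such as regret matching. The polynomials in Theorem 3.2 are large, and the regularizers in Theorem 3.5(b) are tailored to the game. The counterexamples for an *arbitrary* rule in Theorem 3.4 use restricted access and delays that depend on which jobs are present. It would be interesting to find the largest safe family when attention is confined to identical machines.
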